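\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title[Stationary Equilibrium with Endogenous Carbon Price: A Short Proof]{A Short Proof for the Stationary Equilibrium of Green Technology Adoption with Endogenous Carbon Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

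\begin{document}

\begin{abstract}
This paper gives a short proof of the existence and uniqueness theorem for the stationary carbon pricing equilibrium of Dammann and Ferrari. As in their work, profits are bounded, the gain from waiting changes sign once, and the entry cost lies between the values of entry at very high and very low carbon prices. One maximum principle yields both the investment threshold and its monotonicity in the price. A pathwise comparison determines the price, and the distribution of polluting firms is an occupation measure. We also correct the statement. The upper bound on the entry cost has to be strict, and an equilibrium then exists if and only if, at the unique price allowed by free entry, investing at once is no worse than never investing at all sufficiently high technology levels. A Brownian example shows that this condition does not follow from the original assumptions.
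\end{abstract}

\maketitle

\section{Introduction}

We revisit the stationary model of carbon pricing and green technology adoption of \citet{DF}, henceforth DF, and give a simpler proof of its main result.

In this model, polluting firms receive idiosyncratic technology shocks and pay a price for their emissions. Each may pay a sunk cost to become carbon neutral for good. New firms enter freely, and total emissions have to meet a given target. The main result of DF (their Proposition 4.2, which rests on their Theorem 3.2) states that these requirements determine one carbon price, one investment threshold, one entry rate and one distribution of firms.

The proof in DF sets up a free-boundary problem and verifies its solution. It then differentiates the threshold and the value function in the carbon price, by means of the implicit function theorem and a Green kernel representation. Finally, it treats two cases for the entry condition and two cases for the Kolmogorov forward equation, which it solves by computing ten constants. We know of no later proof.

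Let us describe what replaces these steps. Let $G$ be the gain from investing at once over never investing, and let $\psi$ be the increasing fundamental solution for the shock process. The threshold is the maximizer of $G/\psi$. A three-line application of Dynkin's formula (Lemma \ref{lem:ratio}) gives the sign of the derivative of such a ratio. Applied to $G$, it locates the threshold. Applied to the difference of the gains at two prices, it shows that the threshold falls strictly as the price rises. The equilibrium price comes from comparing one and the same stopping rule at two prices (Lemma \ref{lem:price}), which needs no knowledge of the optimal rule. The distribution of firms is the entry rate times the expected time that an entrant spends at each technology level. Nothing is differentiated in the price, no constants are computed, and the position of the threshold relative to the entrants plays no role.

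We work under the hypotheses of DF, some of them weakened: bounded profits that fall strictly with the price, a single sign change of the gain from waiting, and two bounds on the entry cost. Two corrections to the original statements are unavoidable. First, their upper bound on the entry cost must be strict for the price to be positive, and their proof does use it in strict form. Second, their hypotheses do not guarantee that firms ever invest (Section \ref{sec:example}). We show that a threshold rule is optimal if and only if $G\ge0$ at all sufficiently high technology levels, and that an equilibrium exists if and only if this holds at the price fixed by free entry. Thus we prove both results of DF in every case in which they are true.

The tools are classical. Solving a stopping problem by maximizing the ratio of the reward to a fundamental solution is the method of \citet{BL97,BL01} and \citet{Alvarez}; see also \citet{DK}. The function $A$ below and the formula for its derivative are used by DF too. Threshold rules under a single sign change are studied by \citet{Villeneuve}. Closest to our treatment of the firm are \citet[Theorems 2 and 3]{AS} and \citet[Theorem 3.3]{CM}; the latter assume an inversion formula for the reward, and an integral inequality that plays the role of our condition on $G$. Finding first the price, then the distribution and then the entry rate is the scheme of \citet{Hopenhayn} and \citet{HR}, which DF follow as well. The occupation measure formula is known in discrete time \citep[see][Theorem 3.5]{SS}, and occupation measures are the basis of the approach of \citet{BDT} to mean-field games of stopping. Our contribution is the short route through these ideas, in particular for the dependence on the price, together with the exact condition for existence. None of the results just cited is used in the proofs, which rely only on the textbook facts listed in Appendix \ref{app:assumptions}.

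The paper is organized as follows. Section \ref{sec:model} recalls the model. Section \ref{sec:firm} treats the single firm, and Section \ref{sec:equilibrium} states the main result. Section \ref{sec:example} contains the example, and Section \ref{sec:conclusion} concludes. Technical assumptions and proofs are in the appendices.

\section{The Model}\label{sec:model}

We write $p>0$ for the carbon price, denoted by $c_p$ in DF. The emission target $E_{\max}>0$ is fixed, and we suppress the dependence of all functions on it. Assumptions \ref{ass:sde} and \ref{ass:functions} in Appendix \ref{app:assumptions} are in force throughout.

\subsection*{Firms and Technology Adoption}
The technology of a polluting firm follows
\[
dZ_t=\mu_1(Z_t)\,dt+\sigma_1(Z_t)\,dW_t,\qquad Z_0=z>0,
\]
where $W$ is a Brownian motion. The firm earns $\pi_1(Z_t;p)$ and emits $e(Z_t;p)$ per unit of time. By paying $c(Z_t)$ it becomes carbon neutral. Its technology then follows a diffusion $\overline Z$ with coefficients $\mu_2,\sigma_2$, and it earns $\pi_2(\overline Z_t)$.

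\subsection*{Firm Exit}
A firm leaves when its technology reaches zero, where we let both processes be absorbed. The absorption times, which may be infinite, are $\gamma$ for $Z$ and $\overline\gamma$ for $\overline Z$. Firms also die at rate $\eta>0$ and discount at rate $r>0$. We put $q:=r+\eta$.

\subsection*{The Investment Problem}
Define
\[
\Phi_1(z;p):=\E_z\int_0^{\gamma}\ee^{-qt}\pi_1(Z_t;p)\,dt,\qquad
\Phi_2(z):=\E_z\int_0^{\overline\gamma}\ee^{-qt}\pi_2(\overline Z_t)\,dt,
\]
and let $H:=\Phi_2-c$ be the payoff from investing. The value of a polluting firm is $v(z;p):=\sup_\tau J(z,\tau;p)$, where $\tau$ ranges over the $[0,\infty]$-valued stopping times of the Brownian filtration and
\begin{equation}\label{eq:J}
J(z,\tau;p):=\E_z\Big[\int_0^{\tau\wedge\gamma}\ee^{-qt}\pi_1(Z_t;p)\,dt+\ee^{-q\tau}H(Z_\tau)\one_{\{\tau<\gamma\}}\Big].
\end{equation}
We set $v=0$ for $z\le 0$. The choices $\tau=0$ and $\tau=\infty$ give $v\ge H$ and $v\ge\Phi_1$. With $G:=H-\Phi_1$, the strong Markov property gives
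\begin{equation}\label{eq:JG}
J(z,\tau;p)=\Phi_1(z;p)+\E_z\big[\ee^{-q\tau}G(Z_\tau;p)\one_{\{\tau<\gamma\}}\big].
\end{equation}
The \emph{threshold rule} at level $b\in(0,\infty)$ is $\tau_b:=\inf\{t\ge0:Z_t\ge b\}$.

\subsection*{New Entrants}
An entrant pays $c_e>0$ and draws its technology from a probability measure $\xi$ on $[\underline z,\overline z]\subset(0,\infty)$. The entry condition is
\begin{equation}\label{eq:entry}
V(p):=\int v(z;p)\,\xi(dz)=c_e.
\end{equation}

\subsection*{The Notion of Equilibrium}
If firms use the rule $\tau_b$, those that still pollute move according to the sub-Markov semigroup
\[
P_t(z,B):=\ee^{-\eta t}\,\Prob_z(Z_t\in B,\ t<\gamma\wedge\tau_b),\qquad B\subset(0,b)\text{ Borel},
\]
which vanishes for $z\ge b$. A finite measure $\nu$ on $(0,b)$ is \emph{invariant} for the entry rate $N$ if the surviving incumbents and the surviving entrants together reproduce it, that is,
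\begin{equation}\label{eq:invariance}
\nu=\nu P_t+N\int_0^t\xi P_s\,ds\qquad\text{for all }t\ge0.
\end{equation}
DF express invariance through the forward equation. Proposition \ref{prop:forward} shows that this gives the same measure.

\begin{definition}\label{def:equilibrium}
A \emph{stationary equilibrium} consists of numbers $p,b,N\in(0,\infty)$ and a finite measure $\nu$ on $(0,b)$ such that (i) $\tau_b$ is optimal at price $p$ for every $z>0$, (ii) $V(p)=c_e$, (iii) $\int e(z;p)\,\nu(dz)=E_{\max}$, and (iv) $\nu$ satisfies \eqref{eq:invariance}.
\end{definition}

\section{The Problem of the Single Firm}\label{sec:firm}

Let $\Lc:=\frac12\sigma_1^2\partial_{zz}+\mu_1\partial_z$ and $S'(z):=\exp(-\int_1^z2\mu_1/\sigma_1^2)$. Let $\psi$ be the positive increasing solution of $(\Lc-q)\psi=0$ for the process absorbed at zero; see \eqref{eq:hit}. DF denote it by $\psi(\cdot,0)$.

\begin{assumption}\label{ass:crossing}
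For each $p>0$, the function $G(\cdot;p)$ belongs to $C^2(0,\infty)$, and it is continuous at zero if $Z$ can reach zero. Moreover, there is $\tilde z=\tilde z(p)\in(0,\infty)$ such that
\[
(\Lc-q)G(\cdot;p)>0\ \text{ on }(0,\tilde z),\qquad (\Lc-q)G(\cdot;p)<0\ \text{ on }(\tilde z,\infty).
\]
\end{assumption}

This is Assumption 3.1 of DF. The regularity is implicit there, as $\Lc$ is applied to $G$ on $[0,\infty)$; continuity of $G''$ is only a convenience (Remark \ref{rem:C2}). The condition that decides whether a threshold is optimal is
\begin{equation}\label{eq:I}
G(z;p)\ge0\qquad\text{for all sufficiently large }z.
\end{equation}
The next theorem is proved in Appendix \ref{app:firm}.

\begin{theorem}\label{thm:firm}
Let Assumptions \ref{ass:sde}, \ref{ass:functions} and \ref{ass:crossing} hold, and let $p>0$.

(i) Some threshold rule is optimal for every $z>0$ if and only if \eqref{eq:I} holds. In that case its level $b=b(p)$ is unique, it is the only zero in $(0,\infty)$ of
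\begin{equation}\label{eq:A}
A:=\frac{G\psi'-G'\psi}{S'},
\end{equation}
and
\begin{equation}\label{eq:v}
v(z;p)=\begin{cases}\Phi_1(z;p)+G(b;p)\,\psi(z)/\psi(b),&0<z<b,\\ \Phi_2(z)-c(z),&z\ge b.\end{cases}
\end{equation}

(ii) If \eqref{eq:I} holds at $p$, it holds at every $p'>p$. Moreover, $b(p')<b(p)$ and $v(z;p')\le v(z;p)$, with strict inequality exactly for $0<z<b(p)$. In particular, $b_\infty:=\lim_{p\to\infty}b(p)$ exists and is finite.
\end{theorem}

The function $A$ agrees with that of DF up to a positive constant factor.

\begin{remark}\label{rem:sufficient}
Condition \eqref{eq:I} holds if $c$ is bounded, $+\infty$ is a natural boundary for $Z$, and $(\Lc-q)G\le-\delta<0$ on some half-line $[a,\infty)$. Indeed, let $T_a$ be the hitting time of $a$ and $k(z):=\E_z[\ee^{-qT_a}]$. Since $G$ is bounded, Dynkin's formula gives $G(z)\ge G(a)k(z)+\delta(1-k(z))/q$ for $z>a$, and $k(z)\to0$ as $z\to\infty$.
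\end{remark}

\section{Market Equilibrium}\label{sec:equilibrium}

As profits fall with the price, $V$ is nonincreasing. It therefore has limits $V(0+)\in[0,\infty]$ and $V(\infty)$.

\begin{assumption}\label{ass:entry}
The entry cost satisfies $V(\infty)<c_e<V(0+)$.
\end{assumption}

Assumption 4.1(ii) of DF requires either $c_e>V(\infty)$ or $c_e>V(\overline p)$ for a certain finite price $\overline p$, depending on the position of $b_\infty$. Both imply our left inequality. If $\pi_1$ extends continuously to $p=0$, then $V(0+)=V(0)$ by monotone convergence. Our right inequality is thus the strict form of their Assumption 4.1(i). In the case of equality, no positive price satisfies the entry condition (Remark \ref{rem:equality}).

\subsection*{Existence and Uniqueness}
The entry condition fixes the price, and the price fixes the threshold. Invariance then forces $\nu$ to be a multiple of the occupation measure
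\begin{equation}\label{eq:rho}
\rho_b(B):=\int_0^\infty\xi P_s(B)\,ds=\int\E_z\Big[\int_0^{\gamma\wedge\tau_b}\ee^{-\eta s}\one_B(Z_s)\,ds\Big]\xi(dz),
\end{equation}
and the emission target fixes the multiple. This is the main result, proved in Appendix \ref{app:equilibrium}.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{ass:sde}, \ref{ass:functions}, \ref{ass:crossing} and \ref{ass:entry} hold. Then the entry condition \eqref{eq:entry} has exactly one solution $p^*\in(0,\infty)$. If \eqref{eq:I} holds at $p^*$, there is exactly one stationary equilibrium. It consists of $p^*$ and
\begin{equation}\label{eq:solution}
b^*=b(p^*),\qquad N^*=\frac{E_{\max}}{\int e(z;p^*)\,\rho_{b^*}(dz)},\qquad \nu^*=N^*\rho_{b^*}.
\end{equation}
If \eqref{eq:I} fails at $p^*$, there is no stationary equilibrium.
\end{proposition}

The proof does not use the forward equation. The following complement identifies $\rho_b$ with the density computed in Appendix C of DF. Its hypotheses are those of their Assumptions A.1 and A.3(vi), under which the diffusion does not degenerate at zero. If it does degenerate, as a geometric Brownian motion does, Proposition \ref{prop:main} still applies, since \eqref{eq:invariance} needs no boundary condition.

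\begin{proposition}\label{prop:forward}
Suppose that $\mu_1\in C^1[0,b]$, $\sigma_1\in C^2[0,b]$, $\sigma_1>0$ on $[0,b]$, and that $\xi$ has a bounded, piecewise continuous density $g$. Then
\begin{equation}\label{eq:forward}
\tfrac12(\sigma_1^2f)''-(\mu_1f)'-\eta f+g=0\ \text{ a.e. on }(0,b),\qquad f(0)=f(b)=0,
\end{equation}
has exactly one solution $f\in C^1[0,b]$ that is piecewise $C^2$, and $\rho_b(dz)=f(z)\,dz$.
\end{proposition}

\section{An Example with Brownian Technology Shocks}\label{sec:example}

We show that \eqref{eq:I} is not a consequence of the other assumptions. Let $\mu_i=0$, $\sigma_i=\sqrt2$ and $r=\eta=1/2$, so that $\Lc-q=\partial_{zz}-1$. Let $\xi$ have any smooth density with compact support in $(0,\infty)$, and take
\[
\pi_1(z;p)=\ee^{-p-2z},\qquad \pi_2=0,\qquad c(z)=(1+z)\ee^{-2z},\qquad e=1.
\]
Then $G=-\Phi_1-c$ and
\[
(\Lc-q)G=\pi_1+c-c''=(1+\ee^{-p}-3z)\,\ee^{-2z}.
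\]
Hence Assumptions 3.1, A.1 and A.3 of DF hold at every price. But $G<0$ everywhere, so by \eqref{eq:JG} the firm never invests and no threshold rule is optimal. Moreover, $V(p)=\ee^{-p}V(0)$ with $V(0)>0$. Every $c_e\in(0,V(0))$ thus satisfies Assumption \ref{ass:entry}, and yet there is no equilibrium with a finite threshold.

The argument of DF breaks down in Step 1 of their Appendix B.1. There the mean value theorem produces a factor $(\Lc-q)G$, evaluated at a point that depends on the upper limit of integration. This factor is negative, but it may tend to zero.

If instead $c=1$ and $\pi_2(z)=2z/(1+z)$, then $(\Lc-q)G=\pi_1-\pi_2+1$ decreases strictly from a positive value to $-1$. In this case Assumption \ref{ass:crossing} holds, and so does \eqref{eq:I} at every price, by Remark \ref{rem:sufficient}.

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of Proposition \ref{prop:main}, the equilibrium of DF follows from a maximum principle, a comparison of payoffs at two prices, and the semigroup property. The argument also separates the roles of the hypotheses. The price is unique because profits fall strictly with it. The single sign change serves only to give the investment rule its threshold form, and condition \eqref{eq:I} decides whether such a rule is optimal.

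\appendix

\section{Technical Assumptions and Standard Facts}\label{app:assumptions}

The following two assumptions are implied by Assumptions A.1 and A.3 of DF, together with their standing assumption that $+\infty$ is unattainable.

\begin{assumption}\label{ass:sde}
For $i=1,2$, we have $\mu_i,\sigma_i\in C^1(0,\infty)$ and $\sigma_i>0$ on $(0,\infty)$. Neither diffusion reaches $+\infty$ in finite time.
\end{assumption}

\begin{assumption}\label{ass:functions}
(i) The functions $\pi_2$ and $\pi_1(\cdot;p)$, for each $p>0$, are nonnegative, bounded and continuous on $(0,\infty)$.

(ii) For each $z>0$, the map $p\mapsto\pi_1(z;p)$ is continuous and strictly decreasing.

(iii) The functions $c$ and $e(\cdot;p)$, for each $p>0$, are continuous on $[0,\infty)$ and positive on $(0,\infty)$.
\end{assumption}

In particular, $H$ and $G$ are bounded above by $\sup\pi_2/q$, and $G(0;p)=-c(0)\le0$. We use three textbook facts; see \citet[Chapter II]{BS} for the first two and \citet[Problem 3.7.3]{KS} for the version of It\^o's formula behind the third.

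\smallskip
(F1) There is a positive increasing $\psi\in C^2(0,\infty)$ with $(\Lc-q)\psi=0$ and
\begin{equation}\label{eq:hit}
\E_z\big[\ee^{-q\tau_y}\one_{\{\tau_y<\gamma\}}\big]=\psi(z)/\psi(y),\qquad 0<z\le y.
\end{equation}
Since $Z$ does not explode, $\psi(y)\to\infty$ as $y\to\infty$.

\smallskip
(F2) The functions $\Phi_1(\cdot;p)$ and $\Phi_2$ belong to $C^2(0,\infty)$, and $(\Lc-q)\Phi_1=-\pi_1$.

\smallskip
(F3) (Dynkin's formula.) Let $u'$ be locally absolutely continuous on $(0,\infty)$, and let the stopping time $\theta$ be at most the exit time of $Z$ from a compact subinterval of $(0,\infty)$ containing $z$. Then
\[
\E_z\big[\ee^{-q\theta}u(Z_\theta)\big]=u(z)+\E_z\int_0^\theta\ee^{-qt}(\Lc-q)u(Z_t)\,dt.
\]

\section{The Optimal Investment Rule}\label{app:firm}

For $u\in C^2(0,\infty)$ put $A_u:=(u\psi'-u'\psi)/S'$. Direct differentiation gives
\begin{equation}\label{eq:wronskian}
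\Big(\frac u\psi\Big)'=-\frac{S'}{\psi^2}\,A_u,\qquad A_u'=-\frac{2\psi}{\sigma_1^2S'}\,(\Lc-q)u.
\end{equation}
The first lemma is a form of the maximum principle.

\begin{lemma}\label{lem:ratio}
Let $u\in C^2(0,\infty)$ be bounded above, with $\limsup_{z\downarrow0}u(z)\le0$ if $Z$ can reach zero. If $(\Lc-q)u>0$ on $(0,a)$, then $A_u<0$ on $(0,a]$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon<z<y\le a$, and let $T_\varepsilon$ be the hitting time of $\varepsilon$. By (F3),
\[
u(z)\le u(y)\,\E_z\big[\ee^{-q\tau_y}\one_{\{\tau_y<T_\varepsilon\}}\big]+u^+(\varepsilon)\,\E_z\big[\ee^{-qT_\varepsilon}\big].
\]
As $\varepsilon\downarrow0$, we have $T_\varepsilon\uparrow\gamma$. The last term tends to zero, because either $u^+(\varepsilon)\to0$, or $\gamma=\infty$ a.s.\ and $u^+$ is bounded. So $u(z)\le u(y)\psi(z)/\psi(y)$ by \eqref{eq:hit}. By \eqref{eq:wronskian}, $A_u$ is therefore nonpositive on $(0,a]$. It is also strictly decreasing there, hence negative.
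\end{proof}

The second lemma does not use Assumption \ref{ass:crossing}.

\begin{lemma}\label{lem:price}
For $0<p<p'$ and $z>0$,
\[
0\le v(z;p)-v(z;p')\le\Phi_1(z;p)-\Phi_1(z;p').
\]
The first inequality is strict if $v(z;p)>H(z)$.
\end{lemma}

\begin{proof}
The process $D_t:=\int_0^{t\wedge\gamma}\ee^{-qs}\big(\pi_1(Z_s;p)-\pi_1(Z_s;p')\big)ds$ is nondecreasing, and positive for $t>0$. Both inequalities follow from
\[
J(z,\tau;p)=J(z,\tau;p')+\E_z[D_\tau]\qquad\text{and}\qquad 0\le D_\tau\le D_\infty.
\]
Suppose that $v(z;p)=v(z;p')$, and choose stopping times $\theta_n$ with $J(z,\theta_n;p')\to v(z;p')$. Then $\E_z[D_{\theta_n}]\le v(z;p)-J(z,\theta_n;p')\to0$. Along a subsequence, $D_{\theta_n}\to0$ and hence $\theta_n\to0$ a.s. The corresponding payoffs in \eqref{eq:J} are bounded above by a constant and converge a.s.\ to $H(z)$. Fatou's lemma gives $v(z;p)=v(z;p')\le H(z)$.
\end{proof}

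\subsection{Proof of Theorem \ref{thm:firm}}
Proof of (i). We drop $p$ from the notation and put $R:=G/\psi$. If $\tau_a$ is optimal for every $z$, then $H=v\ge\Phi_1$ on $[a,\infty)$, which gives \eqref{eq:I}. Conversely, assume \eqref{eq:I}.

\smallskip
\textit{Step 1: the shape of $R$.} By Lemma \ref{lem:ratio}, $A=A_G$ is negative on $(0,\tilde z]$. By \eqref{eq:wronskian}, it is strictly increasing on $[\tilde z,\infty)$. If it had no zero, $R$ would be strictly increasing, and by \eqref{eq:I} its limit at infinity would be positive. This is impossible, since $G$ is bounded above and $\psi\to\infty$. So $A$ has exactly one zero $b$, and $b>\tilde z$. The ratio $R$ increases strictly on $(0,b]$ and decreases strictly on $[b,\infty)$. By \eqref{eq:I} again, $R>0$ on $[b,\infty)$.

\smallskip
\textit{Step 2: optimality.} By \eqref{eq:JG} and \eqref{eq:hit}, every threshold rule satisfies
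\begin{equation}\label{eq:threshold}
J(z,\tau_a)=\Phi_1(z)+\psi(z)R(z\vee a).
\end{equation}
Let $w(z):=\psi(z)R(z\vee b)$. By Step 1, $w>0$, $w>G$ on $(0,b)$ and $w=G$ on $[b,\infty)$. Since $R'(b)=0$, the derivative $w'$ is locally Lipschitz. Also, $(\Lc-q)w=0$ on $(0,b)$, and $(\Lc-q)w<0$ on $(b,\infty)$ because $b>\tilde z$.

Let $\tau$ be any stopping time and let $\theta_n$ be the exit time from $(1/n,n)$. On $\{\tau<\gamma\}$ we have $\tau\wedge\theta_n=\tau$ for large $n$. Hence, by Fatou's lemma and (F3),
\[
\E_z\big[\ee^{-q\tau}G(Z_\tau)\one_{\{\tau<\gamma\}}\big]
\le\liminf_{n\to\infty}\E_z\big[\ee^{-q(\tau\wedge\theta_n)}w(Z_{\tau\wedge\theta_n})\big]\le w(z).
\]
So $v\le\Phi_1+w$, and by \eqref{eq:threshold} the rule $\tau_b$ attains this bound. This proves \eqref{eq:v}. If $a\ne b$, then $R(a)<R(b)$, and \eqref{eq:threshold} shows that $\tau_a$ is not optimal for $z<a\wedge b$.

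\smallskip
Proof of (ii). Let $u:=G(\cdot;p)-G(\cdot;p')=\Phi_1(\cdot;p')-\Phi_1(\cdot;p)$. Then $u\le0$, so \eqref{eq:I} holds at $p'$. By (F2), $(\Lc-q)u=\pi_1(\cdot;p)-\pi_1(\cdot;p')>0$. Lemma \ref{lem:ratio} gives $A_u<0$, that is, $A(\cdot;p)<A(\cdot;p')$ on $(0,\infty)$. Thus $A(b(p);p')>0$, which by Step 1 means $b(p')<b(p)$.

For $z<b(p)$ we have $v(z;p)>H(z)$ by Step 2, so $v(z;p')<v(z;p)$ by Lemma \ref{lem:price}. For $z\ge b(p)$, both values equal $H(z)$. \qed

\begin{remark}\label{rem:C2}
It suffices that $G''$ exists at every point of $(0,\infty)$. Then \eqref{eq:wronskian} holds pointwise, so $A$ is everywhere differentiable and is monotone on either side of $\tilde z$. Such a function is locally absolutely continuous \citep[Theorem 7.21]{Rudin}. Hence so are $G'$ and $w'$, which is all that (F3) requires.
\end{remark}

\section{Proofs of Propositions \ref{prop:main} and \ref{prop:forward}}\label{app:equilibrium}

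\subsection{Proof of Proposition \ref{prop:main}}
\textit{Step 1: the price.} By bounded convergence, $p\mapsto\int\Phi_1(z;p)\,\xi(dz)$ is continuous on $(0,\infty)$. By Lemma \ref{lem:price}, so is $V$.\footnote{The integrand $v(\cdot;p)$ is measurable whether or not \eqref{eq:I} holds. A firm at $z<y$ may wait until $\tau_y$ and then follow any rule, so $(v-\Phi_1)/\psi$ is nonincreasing by \eqref{eq:JG} and \eqref{eq:hit}.} Assumption \ref{ass:entry} therefore yields $p^*\in(0,\infty)$ with $V(p^*)=c_e$.

Since $v\ge H$ at every price, $V(\infty)\ge\int H\,d\xi$. Together with Lemma \ref{lem:price}, this shows that
\begin{equation}\label{eq:strict}
V(p)>V(\infty)\ \Longrightarrow\ \xi\big(\{v(\cdot;p)>H\}\big)>0\ \Longrightarrow\ V(p')<V(p)\text{ for all }p'>p.
\end{equation}
As $c_e>V(\infty)$, the solution $p^*$ is unique.

\smallskip
\textit{Step 2: the threshold.} Every equilibrium has price $p^*$. By Theorem \ref{thm:firm}(i), no threshold satisfies Definition \ref{def:equilibrium}(i) if \eqref{eq:I} fails at $p^*$, and exactly one does if it holds, namely $b^*=b(p^*)$. Assume the latter. As $v(\cdot;p^*)=H$ on $[b^*,\infty)$, the first implication in \eqref{eq:strict} gives $\xi((0,b^*))>0$.

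\smallskip
\textit{Step 3: the distribution and the entry rate.} The measure $\rho:=\rho_{b^*}$ has mass at most $1/\eta$, and it is nonzero because $\xi((0,b^*))>0$. By the semigroup property, $\rho P_t=\int_t^\infty\xi P_s\,ds$, so $N\rho$ satisfies \eqref{eq:invariance}. Conversely, let a finite measure $\nu$ satisfy \eqref{eq:invariance}. The mass of $\nu P_t$ is at most $\ee^{-\eta t}$ times that of $\nu$, so letting $t\to\infty$ gives $\nu=N\rho$.

Finally, $e(\cdot;p^*)$ is bounded and positive on $(0,b^*)$, so $0<\int e(z;p^*)\,\rho(dz)<\infty$. Definition \ref{def:equilibrium}(iii) thus holds for exactly one entry rate, the one in \eqref{eq:solution}. \qed

\begin{remark}\label{rem:equality}
Suppose that $c_e=V(0+)>V(\infty)$ and that $V(p)=c_e$ for some $p>0$. By monotonicity $V(p/2)=c_e$ as well, which contradicts \eqref{eq:strict}.
\end{remark}

\subsection{Proof of Proposition \ref{prop:forward}}
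For $k\in C[0,b]$, let $u(z):=\int_0^\infty P_tk(z)\,dt$. By the Feynman--Kac formula \citep[Section 5.7]{KS}, $u$ is the solution in $C^2[0,b]$ of $(\Lc-\eta)u=-k$ with $u(0)=u(b)=0$. If $f$ solves \eqref{eq:forward}, two integrations by parts give
\[
\int_0^bkf\,dz=-\int_0^bf\,(\Lc-\eta)u\,dz=\int_0^bug\,dz=\int k\,d\rho_b.
\]
There are no boundary terms, since $f$ and $u$ both vanish at $0$ and $b$. As $k$ is arbitrary, $f$ is the density of $\rho_b$, and so it is unique. The same computation with $g$ replaced by $0$ shows that the homogeneous problem has only the zero solution. For a linear two-point boundary value problem, this implies that \eqref{eq:forward} is solvable. \qed

\end{document}
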